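# Denoising without the noise model: a sharp smoothness threshold for signal-dependent noise with monotone likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a denoiser loses by not knowing the distribution of a signal-dependent noise. The noise is independent across pixels, unbiased and of bounded variance, and it has a monotone likelihood ratio. No density, symmetry or regularity is required. We compare the worst-case mean squared error of a blind denoiser, noise by noise, with the minimax error when that noise is known. For two-dimensional images of Hölder smoothness $\alpha$, and noises whose amplitude is bounded below, one blind denoiser stays within a constant factor for all these noises if and only if $\alpha\le 1$. For $n$ pixels in dimension $d$, on Hölder classes with $\alpha<d$ enlarged by Lipschitz contrast changes, the best factor has exact order $\max(1,n^{2\alpha/(\alpha+d)-2/3})$. The upper bounds follow from an entropy bound valid for any class of images: weighted Kendall tests recover the order of the pixels, and the gray values are only needed to select a histogram. That estimator is not practical. For two-dimensional images with $\alpha\le1$ on a dyadic grid, a stack of rank filters, computed in $O(n^{4/3}\log n)$ operations, loses at most a factor of order $\log^2n$.

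**Key words.** Blind denoising, signal-dependent noise, rank statistics, monotone likelihood ratio, minimax adaptation

**AMS subject classifications.** 62G08, 62C20, 62G30, 94A08

## 1. Introduction

A denoiser is usually designed for a given noise, whereas the noise of a real image is often unknown and varies with the intensity. We review the main ways of dealing with this difficulty, before asking how much accuracy it really costs.

The usual approach in imaging is to estimate the noise level function (NLF), that is, the variance as a function of the intensity, and to pass it to a denoiser [10, 21]. Sutour, Deledalle and Aujol [21] point out a circularity: isolating the noise requires a filter, and the filter requires the noise. They avoid it by detecting homogeneous blocks with Kendall's rank correlation [14], whose false alarm rate does not depend on the noise distribution. In their experiments, denoising with the estimated NLF is almost as accurate as with the true one. Their theoretical analysis of the detection power covers a step in Gaussian noise. Moreover, the NLF does not determine the best possible accuracy. On a Lipschitz image with $n$ pixels, the optimal mean squared error has order $n^{-1/2}$ under Gaussian noise and $n^{-2/3}$ under uniform noise of the same variance.

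A second approach estimates the score function of the noise. It is classical for a location parameter [20], and Young, Shah and Samworth [26] recently developed it for nonparametric regression with a general conditional error distribution. It concerns noises regular enough to have a score. For irregular noises, Jirak, Meister and Reiß [12] adapt to one-sided errors with polynomial-type tails when the signal is the boundary of the support. Baraud, Birgé and Sart [1] select the density of an additive error from a collection of models.

A third line of work asks for the known-noise accuracy at every distribution of a shape-constrained family. Compton and Valiant [8] obtain it for a location parameter, up to logarithms, under mixtures of symmetric log-concave noises. Wang and Gao [24] give instance-optimal location estimators under symmetric log-concave noise, and Compton and Schramm [7] study linear regression under such noise. In these works the noise is additive, symmetric and the same at all intensities.

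We consider a noise whose whole distribution changes with the intensity in an unknown way. We assume that it is independent across pixels, unbiased, of variance at most one, and that it has a monotone likelihood ratio. Such families have been estimated when the ordering variable is observed [16]. Here that variable is the unknown image.

Our main result, Theorem 4.6, concerns those noises whose amplitude exceeds a fixed constant. *For two-dimensional Hölder images, one blind denoiser matches the known-noise minimax error up to a constant, for all these noises, if and only if the smoothness is at most one.* Beyond Lipschitz smoothness, every blind denoiser loses a power of $n$ for some noise. For Hölder classes enlarged by contrast changes, with smoothness below the dimension, we find the exact order of the loss, with no logarithmic gap.

The reason is that an image is determined by the order of its pixels and by its histogram. Ranks recover the order at the known-noise accuracy, and the histogram costs at most $n^{-2/3}$. For Lipschitz images, no noise of our family allows a smaller error anyway.

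Section 2 sets the model. Section 3 shows how the order of the pixels is recovered. Section 4 builds the estimator and proves the threshold. Section 5 gives a fast variant, and Section 6 discusses what remains open.

## 2. Context and notations

The domain $\Omega$ consists of the centers of the $n=W^d\ge2$ cells of a regular grid on $[0,1]^d$. Usual images correspond to $d=2$. A clean image is a vector $u\in[0,1]^\Omega$. We write
$$\|v\|^2=\frac1n\sum_{i\in\Omega}v_i^2,\qquad \|v\|_B^2=\frac1n\sum_{i\in B}v_i^2\quad(B\subset\Omega).$$
The vector $v^\uparrow$ lists the values of $v$ in non-decreasing order, so it encodes the histogram of $v$. We set $J=\lceil\log_2n\rceil$ and $T=\{1,2^{-1},\dots,2^{-J}\}$.

A noise model is a family $\mathcal P=(P_\theta)_{\theta\in[0,1]}$ of distributions on $\mathbb R$. We observe independent variables $G_i\sim P_{u_i}$, $i\in\Omega$. For two distributions, we write $P\preceq Q$ when
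$$\psi=\frac{\mathrm d(Q-P)}{\mathrm d\mu},\qquad \mu=P+Q, \tag{2.1}$$
has a non-decreasing version $\mathbb R\to[-1,1]$. This is the likelihood ratio order.

**Definition 2.1.** *A noise model is **ordered** if*

- *(N1) $P_\theta$ has mean $\theta$ and variance $\mathrm{NLF}(\theta)\le1$;*
- *(N2) $P_a\preceq P_b$ whenever $a\le b$.*

*For $0<s\le1/4$, we denote by $\mathfrak N_s$ the set of ordered models such that $\int|y-\theta|\,\mathrm dP_\theta(y)\ge s$ for at least one $\theta$.*

The parameter $s$ only excludes noises that are almost absent at every intensity.

**Example 2.2** (Exponential families). *Gaussian noise of constant variance, scaled Poisson noise and multiplicative gamma noise satisfy (N2).*

**Example 2.3** (Log-concave noise). *Every additive noise with a log-concave density satisfies (N2). This includes uniform noise and centered exponential noise.*

**Example 2.4** (Cascades). *Condition (N2) is stable under composition of channels [13]. Gamma speckle, followed by photon counting and by Gaussian read-out noise, gives an ordered model with $\mathrm{NLF}(\theta)=a\theta^2+b\theta+c$, for any $a,b,c\ge0$ with $a+b+c\le1$. This is the form of NLF considered in [21].*

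For a class of images $\mathcal F\subset[0,1]^\Omega$ and an estimator $\hat u$, possibly randomized, let
$$R(\hat u,\mathcal F,\mathcal P)=\sup_{u\in\mathcal F}\mathbb E\|\hat u-u\|^2,\qquad R^*(\mathcal F,\mathcal P)=\inf_{\hat u}R(\hat u,\mathcal F,\mathcal P).$$
The infimum includes estimators tailored to $\mathcal P$. Our goal is to evaluate the **price of blindness**
$$\Pi_s(\mathcal F)=\inf_{\hat u}\ \sup_{\mathcal P\in\mathfrak N_s}\frac{R(\hat u,\mathcal F,\mathcal P)}{R^*(\mathcal F,\mathcal P)}, \tag{2.2}$$
where a single estimator has to serve all the noises.

Let $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. The Hölder class $\mathcal H^\alpha$ consists of the restrictions to $\Omega$ of the functions $[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by 1, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant 1. Since the contrast of an image depends on the device [5], we also consider
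$$\mathcal M^\alpha=\{h\circ u:\ u\in\mathcal H^\alpha,\ h:[0,1]\to[0,1]\text{ non-decreasing and 1-Lipschitz}\}.$$
This class contains $\mathcal H^\alpha$, with equality when $\alpha\le1$.

For a class $\mathcal F$ and $t\in T$, we fix a smallest subset $\mathcal F_t\subset\mathcal F$, together with a map $v\mapsto v^t\in\mathcal F_t$, such that $\|v-v^t\|_\infty\le t$ for all $v\in\mathcal F$. We set $H(t)=\log|\mathcal F_t|$. We use two classical entropy bounds [23, Theorems 2.7.1 and 2.7.5].

- (E1) Hölder balls satisfy $H(t)\le Ct^{-d/\alpha}$. Applying this also to $h$ gives $H(t)\le C(t^{-d/\alpha}+t^{-1})$ for $\mathcal M^\alpha$.
- (E2) The non-decreasing vectors of $[0,1]^n$ can be split into at most $e^{C/\varepsilon}$ cells of $\|\cdot\|$-diameter at most $\varepsilon$, with $C$ absolute.

The positive constants $c,C$ depend at most on $\alpha$, $d$ and, in statements involving $\mathfrak N_s$, on $s$. The same holds for the threshold implicit in "$n$ large".

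## 3. Recovery of the order of the pixels

### 3.1. Information carried by a contrast

We measure how well a noise separates two intensities by a Hellinger modulus, in the spirit of Donoho and Liu [9].

**Definition 3.1.** *Let $\rho(a,b)=\int\sqrt{\mathrm dP_a\,\mathrm dP_b}$ be the affinity of $P_a$ and $P_b$. For $0<t\le1$, set*
$$I(t)=\inf_{0\le a\le1-t}\big(-\log\rho(a,a+t)\big),\qquad \bar I(t)=\min(1,I(t)).$$

**Proposition 3.2.** *Let $\mathcal P$ be ordered.*

1. *For $a\le b\le c$, $\rho(a,c)\le\rho(a,b)\rho(b,c)$. Hence $I$ is non-decreasing and $I(2t)\ge2I(t)$.*
2. *$\bar I(t)\ge t^2/10$.*
3. *If $\mathcal P\in\mathfrak N_s$, then $I(t)\le8t/s$ for $t\le s/8$.*

Appendix A contains the proof. Up to constants, Gaussian noise is thus the least informative member of $\mathfrak N_s$, and uniform noise the most informative.

### 3.2. A weighted Kendall test

Kendall's coefficient gives the same weight to the signs of all pairs. Under uniform noise, the useful information is in the few extreme values, so the signs must be weighted. We call **score** any non-decreasing function $\phi:\mathbb R\to\{0\}\cup T\cup(-T)$.

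**Proposition 3.3.** *Let $\mathcal P$ be ordered, and let $X\sim P_a$ and $Y\sim P_b$ be independent, with $a\le b$.*

1. *$\mathbb E[\operatorname{sign}(Y-X)\mid\min(X,Y),\max(X,Y)]\ge0$.*
2. *For $0\le\theta<\theta+t\le1$, there is a score $\phi$ such that, for all $a\le\theta$ and $b\ge\theta+t$,*
$$\mathbb E\Big[\Big(1+\frac{\phi(Y)-\phi(X)}8\Big)^{-1}\Big]\le1-\frac{\bar I(t)-2n^{-2}}{64}.$$

The first item is a known property of the likelihood ratio order [18]. Both are proved in Appendix B. The second item provides a good but unknown weighting. The first allows us to look for it after seeing the values.

We now oppose two candidate images on the pairs of pixels that they order differently. A pair $(i,j)$ is **$r$-discordant** for $(v,w)$ if $v_i-v_j>r$ and $w_j-w_i>r$. For $v,w\in\mathcal F_t$, fix a maximal collection $M_t(v,w)$ of disjoint $4t$-discordant pairs, in such a way that $M_t(w,v)$ consists of the same pairs reversed. Independently of the data, assign each pixel to $A$ or to $B$ by a fair coin.

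**Definition 3.4.** *For $t\in T$ and $v,w\in\mathcal F_t$, let*
$$K_t(v,w)=\max_{\phi_0,\dots,\phi_{1/t}}\ \prod_{\substack{(i,j)\in M_t(v,w)\\ i,j\in A}}\Big(1+\frac{\phi_{\lceil v_j/t\rceil}(G_i)-\phi_{\lceil v_j/t\rceil}(G_j)}8\Big), \tag{3.1}$$
*where the maximum runs over scores. We say that $w$ **defeats** $v$ if $K_t(w,v)\ge K_t(v,w)$. Let $D_t(v)$ be the largest value of $|M_t(v,w)|$ over the $w\in\mathcal F_t$ that defeat $v$. The **discordance** of $v\in\mathcal F$ is*
$$\Lambda(v)=\frac1n\sum_{t\in T}t^2D_t(v^t).$$

These quantities depend on the data only through the ranks of $(G_i)_{i\in A}$. Tournaments on nets go back to Le Cam and Birgé [15, 4], and products like (3.1) are used in testing by betting [19]. Here each gray level has its own score, since the noise may change with the intensity.

**Theorem 3.5.** *For every class $\mathcal F$, every ordered model and every clean image $u\in\mathcal F$, we have $\mathbb E\Lambda(u)\le C\mathcal E$, where $C$ is absolute and*
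$$\mathcal E=\sum_{t\in T}t^2\min\Big(1,\frac{H(t)+t^{-1}\log^2n}{n\bar I(t)}\Big). \tag{3.2}$$

The proof is in Appendix C. Not knowing the scores accounts for the term $t^{-1}\log^2n$. This term is added to the entropy of the images and does not multiply it, which is why no logarithm will remain.

### 3.3. From the order to the image

Rank correlation has long been used to estimate a signal up to a monotone transformation [11]. We need the following quantitative form of this idea, which holds for every outcome of the data.

**Proposition 3.6.** *For all $v,w\in\mathcal F$,*
$$\|v-w\|\le\|v^\uparrow-w^\uparrow\|+48\sqrt{2\Lambda(v)+2\Lambda(w)+n^{-2}}.$$

See Appendix D for the proof. Among images of small discordance, the histogram therefore determines the image.

## 4. Image estimation

### 4.1. The estimator and its risk

It remains to choose a histogram, using the pixels of $B$. As the noise may have only two moments, we use Catoni's function [6]
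$$\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
It is odd and satisfies $e^{\chi(x)}\le1+x+x^2/2$. Hence, for any square-integrable $X$,
$$\mathbb Ee^{\pm\chi(X)}\le\exp(\pm\mathbb EX+\mathbb EX^2/2). \tag{4.1}$$

**Algorithm 1** (ties are broken by fixed rules).

1. Take the cells of (E2) with $\varepsilon=n^{-1/3}$. For each cell, keep one image minimizing $\Lambda$ among the $v\in\mathcal F$ with $v^\uparrow$ in that cell, if there are any. Call $\mathcal C$ the resulting list.
2. For $v,w\in\mathcal C$, compute
$$Z(v,w)=\sum_{i\in B}\chi\Big(\frac{v_i-w_i}8\Big(G_i-\frac{v_i+w_i}2\Big)\Big).$$
3. Return the $\hat u\in\mathcal C$ that minimizes $\delta(v)=\max\{\|v-w\|_B:\ w\in\mathcal C,\ Z(v,w)\le0\}$.

The algorithm uses $\mathcal F$ but not $\mathcal P$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every class $\mathcal F\subset[0,1]^\Omega$ and every ordered model $\mathcal P$,*
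$$R(\hat u,\mathcal F,\mathcal P)\le C(\mathcal E+n^{-2/3}).$$

The proof, given in Appendix E, does not use the geometry of $\Omega$. The bound thus applies equally to classes with edges or repeated textures.

### 4.2. Comparison with a known noise

The modulus $I$ also limits the estimators that know the noise.

**Proposition 4.2.** *Let $\mathcal P$ be ordered and $\mathcal F\in\{\mathcal H^\alpha,\mathcal M^\alpha\}$. If $n^{-\alpha/d}\le t\le1$ and $nI(t)\le t^{-d/\alpha}$, then $R^*(\mathcal F,\mathcal P)\ge ct^2$. In particular, for $n$ large and all $\mathcal P\in\mathfrak N_s$,*
$$R^*(\mathcal F,\mathcal P)\ge c\,n^{-2\alpha/(\alpha+d)}. \tag{4.2}$$

**Theorem 4.3.** *Let $0<\alpha<d$ and $\mathcal F\in\{\mathcal H^\alpha,\mathcal M^\alpha\}$. For every ordered model $\mathcal P$, Algorithm 1 satisfies*
$$R(\hat u,\mathcal F,\mathcal P)\le C\big(R^*(\mathcal F,\mathcal P)+n^{-2/3}+n^{-2\alpha/d}\big).$$

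Both statements are proved in Appendix F. The constant does not depend on the noise, which may even change with $n$.

**Example 4.4** (Lipschitz images). *Take $d=2$ and $\alpha=1$. A fixed Gaussian noise has $I(t)\asymp t^2$ and $R^*\asymp n^{-1/2}$. A fixed uniform noise has $I(t)\asymp t$ near 0 and $R^*\asymp n^{-2/3}$. Algorithm 1 attains both rates. No linear filter does, because its risk depends on the noise only through the NLF.*

### 4.3. The price of blindness

The cost of the histogram cannot be avoided. A small contrast change of the image can be hidden by a change of the noise that leaves the support of every observation in place.

**Proposition 4.5.** *Let $\alpha>0$, and let $(\mathcal F,\beta)$ be either $(\mathcal M^\alpha,1)$ or $(\mathcal H^\alpha,\max(\alpha,1))$. For $n$ large, there is a finite set of models in $\mathfrak N_{1/4}$, all satisfying*
$$R^*(\mathcal F,\mathcal P)\le C\big(n^{-2\alpha/(\alpha+d)}+n^{-1}\log n\big),$$
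*such that every estimator $\tilde u$ has $R(\tilde u,\mathcal F,\mathcal P)\ge c\,n^{-2\beta/(2\beta+1)}$ for at least one of them.*

The construction is in Appendix G. We can now state the main result.

**Theorem 4.6.** *Fix $d\ge1$, $\alpha>0$ and $0<s\le1/4$.*

1. *If $\alpha<d$, then for $n$ large*
$$c\,\max\big(1,n^{\frac{2\alpha}{\alpha+d}-\frac23}\big)\le\Pi_s(\mathcal M^\alpha)\le C\max\big(1,n^{\frac{2\alpha}{\alpha+d}-\frac23}\big),$$
*and the upper bound also holds for $\Pi_s(\mathcal H^\alpha)$.*
2. *As $n\to\infty$, $\Pi_s(\mathcal M^\alpha)$ stays bounded if $\alpha\le d/2$, and grows at least like a power of $n$ otherwise. For $d\le2$, the same is true of $\Pi_s(\mathcal H^\alpha)$.*

*In particular, for two-dimensional images, $\Pi_s(\mathcal H^\alpha)$ stays bounded if and only if $\alpha\le1$.*

*Proof.* Divide the bound of Theorem 4.3 by $R^*$ and use (4.2). This gives the upper bounds, whose exponent is non-positive exactly when $\alpha\le d/2$. Conversely, $\Pi_s\ge1$, and Proposition 4.5 gives
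$$\Pi_s(\mathcal F)\ge c\,n^{-2\beta/(2\beta+1)}\min\big(n^{2\alpha/(\alpha+d)},\,n/\log n\big).$$
With $\beta=1$, this proves the lower bound in item 1, and it grows like a power of $n$ whenever $\alpha>d/2$. With $\beta=\alpha>1$, it grows like a power of $n$ whenever $\alpha>d-1$, which is automatic for $d\le2$. ∎

### 4.4. Role of the likelihood ratio order

One might hope to replace (N2) by the weaker condition that $P_\theta$ increases stochastically with $\theta$. The price is then infinite at every image size.

**Proposition 4.7.** *For each $n$ there is $c_n>0$ with the following property. For every $\alpha,\eta>0$ and every estimator $\tilde u$, some stochastically increasing model satisfying (N1) and $\int|y|\,\mathrm dP_0\ge1/4$ has $R^*(\mathcal H^\alpha,\mathcal P)\le\eta^2$ and $R(\tilde u,\mathcal H^\alpha,\mathcal P)\ge c_n$.*

Appendix H gives the argument.

## 5. Practical settings

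Algorithm 1 searches exponentially large nets. For $\alpha\le\min(1,d/2)$, a simple filter achieves nearly the same guarantee. It combines the threshold decomposition of stack filters [25] with validation on held-out pixels, as in self-supervised denoising [2].

Assume that $W$ is a power of two. In this section, $A$ and $B$ are the pixels whose first index is odd and even respectively, like the neighboring sequences of [21]. For $b\in\{2,4,\dots,W\}$, an integer $r\ge0$ and $y\in\mathbb R$, let $S(b,r,y)$ be the union of the dyadic blocks of side $b$ in which at least $r$ pixels of $A$ satisfy $G_i>y$. These are the level sets of block rank filters. They form a family $\mathcal S$ of at most $Cn\log n$ distinct sets.

**Algorithm 2.** Set $\varepsilon=1/\lceil(n/\log n)^{1/3}\rceil$. For each level $\theta\in\{\varepsilon,2\varepsilon,\dots,1\}$, choose
$$\hat S_\theta\in\operatorname*{argmax}_{S\in\mathcal S}\sum_{i\in S\cap B}\chi\big(\varepsilon(G_i-\theta)/2\big).$$
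Return $\bar u=\varepsilon\sum_\theta\mathbf 1_{\hat S_\theta}$.

The values within each block, and the blocks for each $(b,r)$, are sorted once in $O(n\log^2n)$ operations. Each level then takes $O(n\log n)$ operations by cumulative sums, so the total is $O(n^{4/3}\log n)$. The algorithm uses neither $\alpha$ nor $\mathcal P$.

**Theorem 5.1.** *Let $0<\alpha\le\min(1,d/2)$ and let $W$ be a power of two. For $n$ large and every $\mathcal P\in\mathfrak N_s$,*
$$R(\bar u,\mathcal H^\alpha,\mathcal P)\le C\,R^*(\mathcal H^\alpha,\mathcal P)\log^2n.$$

The proof is in Appendix I. It relies on the fact, known from [3, 17], that a single threshold retains the Hellinger information up to a logarithm.

## 6. Discussion and conclusion

For independent ordered noises of amplitude bounded below, knowing the noise improves the minimax error on two-dimensional Hölder images by at most a constant factor, up to and including Lipschitz smoothness. Above that smoothness it can be worth a power of $n$. What is lost is the correspondence between level sets and gray values. Neither algorithm estimates the NLF or requires an exactly homogeneous region.

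Several questions remain. For $\mathcal H^\alpha$ itself, we do not know the exact order of the price when $d=2$ and $\alpha>1$, nor whether it is bounded when $d\ge3$ and $d/2<\alpha\le d-1$. We do not know whether a polynomial-time method can reach a constant factor. The constants have not been optimized, and we report no experiments. Finally, the model excludes impulse noise, which generally violates (N2), and spatially dependent noise.

## Appendix A. Proof of Proposition 3.2

If $P\preceq Q$, their densities with respect to $\mu$ are $p=(1-\psi)/2$ and $q=(1+\psi)/2$. Hence
$$p(x)q(y)-p(y)q(x)=\tfrac12(\psi(y)-\psi(x))\ge0\qquad(x<y). \tag{A.1}$$
The inequality persists almost everywhere for any other dominating measure.

*Item 1.* Let $r_a,r_b,r_c$ be the square roots of the densities of $P_a,P_b,P_c$ for a common dominating measure. By (A.1),
$$\big(r_a(x)r_b(y)-r_a(y)r_b(x)\big)\big(r_b(x)r_c(y)-r_b(y)r_c(x)\big)\ge0.$$
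The integral of the left side is $2(\rho(a,b)\rho(b,c)-\rho(a,c))$.

*Item 2.* Let $b=a+t$ and $m=a+t/2$. Then $t=\int(y-m)(r_b-r_a)(r_b+r_a)$. The Cauchy–Schwarz inequality gives
$$t^2\le2(1-\rho(a,b))\cdot2\int(y-m)^2\,\mathrm d(P_a+P_b)\le10(1-\rho(a,b)).$$
Conclude with $1-\rho\le\min(1,-\log\rho)$.

*Item 3.* Take $\theta$ as in Definition 2.1. One of $\theta\pm t$ lies in $[0,1]$. This gives two members $P\preceq Q$ of the model, one of which is $P_\theta$, whose means differ by $t$. Let $\gamma=\int\psi_+\,\mathrm d\mu=\int\psi_-\,\mathrm d\mu>0$ be their total variation distance, and let $y_0=\inf\{\psi>0\}$.

Since $\psi$ is non-decreasing and $\mu$ has mass 2,
$$(Q-P)(y,\infty)=\int_{(y,\infty)}\psi_+\,\mathrm d\mu\ge\frac\gamma2\,\mu(y,\infty)\quad(y>y_0),$$
$$(Q-P)(y,\infty)=\int_{(-\infty,y]}\psi_-\,\mathrm d\mu\ge\frac\gamma2\,\mu(-\infty,y]\quad(y<y_0).$$
Integrating in $y$ gives $t\ge\frac\gamma2\int|y-y_0|\,\mathrm d\mu$. Moreover $s\le\int|y-\theta|\,\mathrm dP_\theta\le2\int|y-y_0|\,\mathrm dP_\theta$. The affinity of $P$ and $Q$ thus satisfies $1-\rho\le\gamma\le4t/s\le1/2$, so $-\log\rho\le8t/s$. ∎

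## Appendix B. Proof of Proposition 3.3

Item 1 is (A.1): given the two values, the concordant assignment is at least as likely as the discordant one.

For item 2, note first that $P\preceq Q$ implies the stochastic order. Indeed, $\int\psi\,\mathrm d\mu=0$ and $\psi$ is non-decreasing, so $\int g\psi\,\mathrm d\mu\ge0$ for every bounded non-decreasing $g$. The integrand in item 2 increases with $X$ and decreases with $Y$, so we may take $a=\theta$ and $b=\theta+t$.

Define $\psi$ and $\mu$ by (2.1) for this pair. Let $\phi$ be $\psi$ rounded toward zero to $\{0\}\cup T\cup(-T)$. Then $\phi$ is a score, $\phi\psi\ge\phi^2$ and $\psi^2\le4\phi^2+n^{-2}$. Also $\int\psi^2\,\mathrm d\mu\ge2(1-\rho(a,b))\ge\bar I(t)$. Therefore
$$V:=\int\phi^2\,\mathrm d\mu\ge\frac{\bar I(t)-2n^{-2}}4. \tag{B.1}$$
The variable $\phi(Y)-\phi(X)$ has mean $\int\phi\psi\,\mathrm d\mu\ge V$ and second moment at most $2V$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$, the expectation is at most $1-V/8+V/16$. ∎

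## Appendix C. Proof of Theorem 3.5

We repeatedly use the following fact. For $X\ge0$, $a\ge0$ and $b>0$,
$$\mathbb P(X\ge x)\le e^{a-bx}\ \text{ for all }x>0\quad\Longrightarrow\quad\mathbb EX\le(a+1)/b. \tag{C.1}$$

Fix $t\in T$, $v=u^t$ and $w\in\mathcal F_t$, and write $M=M_t(v,w)$. For $(i,j)\in M$ and $l=\lceil v_j/t\rceil$,
$$u_j\le v_j+t\le(l+1)t,\qquad u_i>v_j+3t>(l+2)t. \tag{C.2}$$

*Evidence for $v$.* For each such $l$, take for $\phi_l$ the score of Proposition 3.3 with $\theta=(l+1)t$. The pairs are disjoint, and each lies in $A$ with probability $1/4$. Hence
$$\mathbb E[K_t(v,w)^{-1}]\le\Big(1-\frac{\bar I(t)-2n^{-2}}{256}\Big)^{|M|}\le e^{1-|M|\bar I(t)/256}.$$

*Evidence for $w$.* Condition on $A$ and on the unordered values $\{G_i,G_j\}$ of each pair of $M$. On these at most $n$ values, a score is described by $2J+2$ cut positions. The maximum defining $K_t(w,v)$ thus runs over a conditionally fixed list of at most
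$$(n+1)^{(2J+2)(1+1/t)}\le\exp(Ct^{-1}\log^2n)$$
products. In each product, the factors are conditionally independent. They have the form $1+c_{ij}\operatorname{sign}(G_j-G_i)$, where $(i,j)\in M$ and $c_{ij}\in[0,1/4]$ is conditionally fixed. By (C.2) and item 1 of Proposition 3.3, each has conditional mean at most 1. Bounding the maximum by the sum gives $\mathbb EK_t(w,v)\le\exp(Ct^{-1}\log^2n)$.

*Conclusion.* By the Markov and Cauchy–Schwarz inequalities,
$$\mathbb P(w\text{ defeats }v)\le\mathbb E\sqrt{\frac{K_t(w,v)}{K_t(v,w)}}\le\exp\Big(Ct^{-1}\log^2n-\frac{|M|\bar I(t)}{512}\Big).$$
A union bound over $w$ gives
$$\mathbb P(D_t(u^t)\ge x)\le\exp\big(H(t)+Ct^{-1}\log^2n-x\bar I(t)/512\big).$$
Apply (C.1), use also $D_t\le n$, and sum over $t$. ∎

## Appendix D. Proof of Proposition 3.6

Let $E_t$ be the set of pixels that appear in $M_t(v^t,w^t)$. One of $v^t,w^t$ defeats the other, so $|E_t|\le2D_t(v^t)+2D_t(w^t)$. A $6t$-discordant pair for $(v,w)$ is $4t$-discordant for $(v^t,w^t)$. By maximality, it meets $E_t$.

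Let $e_i$ be the largest $t\in T$ with $i\in E_t$, or $2^{-J}$ if there is none. Then
$$\|e\|^2\le n^{-2}+2\Lambda(v)+2\Lambda(w).$$

Number the pixels so that $v+w$ is non-decreasing. Take $i<j$ and $t=2\max(e_i,e_j)$. We claim that $v_i-v_j\le6t$. This is trivial if $t=2$. Otherwise $t\in T$, and neither pixel is in $E_t$. Since $w_j-w_i\ge v_i-v_j$, a violation would give a $6t$-discordant pair avoiding $E_t$. Therefore
$$v_i-12e_i\le v_j+12e_j\qquad(i\le j).$$

The sequence $g_j=\max_{i\le j}(v_i-12e_i)$ is non-decreasing and satisfies $|g_j-v_j|\le12e_j$. The rearrangement inequality gives $\|v^\uparrow-g\|\le\|v-g\|$, so $\|v-v^\uparrow\|\le24\|e\|$. By symmetry, $\|w-w^\uparrow\|\le24\|e\|$ in the same numbering. The triangle inequality finishes the proof. ∎

## Appendix E. Proof of Theorem 4.1

*A good candidate.* Let $v\in\mathcal C$ be the image kept for the cell that contains $u^\uparrow$. It exists because $\Lambda$ takes finitely many values. We have $\Lambda(v)\le\Lambda(u)$ and $\|v^\uparrow-u^\uparrow\|\le n^{-1/3}$. Proposition 3.6 and Theorem 3.5 give
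$$\mathbb E\|v-u\|^2\le C(\mathcal E+n^{-2/3}). \tag{E.1}$$

*Selection.* Condition on $A$ and $(G_i)_{i\in A}$, which fixes $\mathcal C$ and $v$. For $w\in\mathcal C$, set $a_i=v_i-w_i$ and $m_i=(v_i+w_i)/2$. Then $\mathbb E(G_i-m_i)^2\le2$ and $a_i(u_i-m_i)\ge a_i^2/4-(u_i-v_i)^2$. By (4.1),
$$\mathbb P(Z(v,w)\le0)\le\mathbb Ee^{-Z(v,w)}\le\exp\Big(\frac n8\|u-v\|^2-\frac n{64}\|v-w\|_B^2\Big).$$
A union bound and (C.1) show that the conditional mean of $\delta(v)^2$ is at most $8\|u-v\|^2+64(1+\log|\mathcal C|)/n$. Here $\log|\mathcal C|\le Cn^{1/3}$.

Since $Z$ is antisymmetric, $\|\hat u-v\|_B\le\max(\delta(\hat u),\delta(v))=\delta(v)$. With (E.1), we obtain
$$\mathbb E\|\hat u-u\|_B^2\le C(\mathcal E+n^{-2/3}). \tag{E.2}$$

*From $B$ to $\Omega$.* For $w\in\mathcal F_t$, let $\Gamma_t(w)=\{i:|w_i-u_i|>2t\}$. Every $z\in\mathcal F$ satisfies
$$\|z-u\|^2\le\frac9{n^2}+\frac{36}n\sum_{t\in T}t^2|\Gamma_t(z^t)|. \tag{E.3}$$
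Indeed, if $|z_i-u_i|>3\cdot2^{-J}$, some $t\in T$ has $3t<|z_i-u_i|\le6t$, and then $i\in\Gamma_t(z^t)$. In the other direction, $i\in\Gamma_t(z^t)$ implies $t<|z_i-u_i|$, so
$$\sum_{t\in T}t^2|\Gamma_t(z^t)\cap B|\le\tfrac43n\|z-u\|_B^2.$$

Let $\xi_t=\max_{w\in\mathcal F_t}(|\Gamma_t(w)|-4|\Gamma_t(w)\cap B|)_+$. Because $(e^{1/2}+e^{-3/2})/2<1$, Markov's inequality gives $\mathbb P(\xi_t\ge x)\le e^{H(t)-x/2}$. Hence $\mathbb E\xi_t\le\min(n,2H(t)+2)$. Finally,
$$\|\hat u-u\|^2\le\frac9{n^2}+192\|\hat u-u\|_B^2+\frac{36}n\sum_{t\in T}t^2\xi_t.$$
The last term has mean at most $C\mathcal E$, since $\bar I\le1$. Conclude with (E.2). ∎

## Appendix F. Proofs of Proposition 4.2 and Theorem 4.3

We use Assouad's lemma in the following form [22, Chapter 2]. Let $u^\omega=u^0+\sum_k\omega_kg_k$ for $\omega\in\{0,1\}^N$, where the $g_k$ have disjoint supports. Attach a law of the data to each $\omega$. If the laws of any two $\omega$ differing in one coordinate have affinity at least $\rho_0$, then every estimator satisfies
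$$\max_\omega\mathbb E_\omega\|\tilde u-u^\omega\|^2\ge\frac{\rho_0^2}{16}\sum_k\|g_k\|^2. \tag{F.1}$$
From now on, we write $\nu=d/\alpha$.

*Proof of Proposition 4.2.* It suffices to treat $\mathcal H^\alpha$. Let $b=\lfloor Wt^{1/\alpha}\rfloor\ge1$. Then $I(t)\le b^{-d}$, so some $a$ satisfies $\rho(a,a+t)\ge\exp(-2b^{-d})$.

Take $\lfloor W/b\rfloor^d$ disjoint blocks of side $b$. They cover at least $2^{-d}n$ pixels. Fix a smooth function $\zeta$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Let $\zeta_k$ be its rescaled copy on block $k$. It equals 1 on at least $(b/3)^d$ pixels.

Since $b/W\ge t^{1/\alpha}/2$, the images $u^\omega=a+c_0t\sum_k\omega_k\zeta_k$ belong to $\mathcal H^\alpha$ for a small constant $c_0\le1$. Their values lie in $[a,a+t]$. By item 1 of Proposition 3.2, neighboring laws have affinity at least $e^{-2}$. So (F.1) gives $R^*\ge ct^2$.

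For (4.2), take $t=(s/(8n))^{1/(1+\nu)}$. If $n\ge(8/s)^\nu$, then $t\le s/8$, and item 3 of Proposition 3.2 gives $nI(t)\le8nt/s=t^{-\nu}\le n$. The first part applies. ∎

*Proof of Theorem 4.3.* Here $\nu>1$. By (E1) and Young's inequality,
$$H(t)+t^{-1}\log^2n\le Ct^{-\nu}+(\log n)^{2\nu/(\nu-1)}.$$
Since $\bar I(t)\ge t^2/10$, the last term contributes to $\mathcal E$ at most a power of $\log n$ divided by $n$. Using $1/\bar I\le1+1/I$, we get $\mathcal E\le C(\Sigma_1+\Sigma_2+n^{-2/3})$, with
$$\Sigma_1=\sum_{t\in T}t^2\min\Big(1,\frac{t^{-\nu}}n\Big),\qquad\Sigma_2=\sum_{t\in T}t^2\min\Big(1,\frac{t^{-\nu}}{nI(t)}\Big).$$
Splitting the first sum at $t_0=n^{-1/\nu}$ gives $\Sigma_1\le Ct_0^2+(J+1)/n$.

Let $t_1$ be the largest $t\in T$ such that $t<t_0$ or $nI(t)\le t^{-\nu}$. It exists because $2^{-J}<t_0$. By Proposition 4.2,
$$t_1^2\le t_0^2+CR^*(\mathcal F,\mathcal P). \tag{F.2}$$
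The scales $t\le t_1$ contribute at most $\frac43t_1^2$ to $\Sigma_2$. For $t=2^{k+1}t_1\in T$ with $k\ge0$, item 1 of Proposition 3.2 gives
$$nI(t)\ge2^knI(2t_1)\ge2^k(2t_1)^{-\nu}.$$
The corresponding term is at most $4t_1^22^{k(1-\nu)}$. These terms form a convergent geometric series, so $\Sigma_2\le Ct_1^2$. Theorem 4.1 and (F.2) conclude. ∎

## Appendix G. Proof of Proposition 4.5

*The images.* For a small constant $\kappa>0$, consider the ramp
$$f(x)=\frac12+\kappa\sum_{j=1}^dW^{1-j}\Big(x_j-\frac12\Big).$$
Its values on $\Omega$ are the midpoints of the $n$ equal subintervals of $U=[\frac{1-\kappa}2,\frac{1+\kappa}2]$.

Divide $U$ into $N=\lfloor n^{1/(2\beta+1)}\rfloor$ equal intervals. Let $\zeta_k$ be the one-dimensional bump of Appendix F, rescaled to the $k$-th interval. For $\omega\in\{0,1\}^N$, set
$$\gamma_\omega=c_0N^{-\beta}\sum_k\omega_k\zeta_k,\qquad h_\omega(x)=x+\gamma_\omega(x),\qquad u^\omega=h_\omega\circ f,$$
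where $c_0$ is small given $\kappa$. As $\beta\ge1$, we have $|\gamma_\omega|+|\gamma_\omega'|\le Cc_0$. So $h_\omega$ is a bijection of $[0,1]$ with slope in $[1/2,3/2]$.

The image $u^\omega$ is a non-decreasing 1-Lipschitz function of $2f-1/2\in\mathcal H^\alpha$, so it lies in $\mathcal M^\alpha$. If $\beta=\max(\alpha,1)$, the $\beta$-Hölder norm of $\gamma_\omega$ is at most $Cc_0$, and $u^\omega\in\mathcal H^\alpha$.

*The noises.* Let $Q_\lambda$ have density proportional to $e^{-z^2/2+\lambda z}$ on $[-1,1]$. Its mean $m(\lambda)$ is smooth, with $m(0)=0$ and $m'>0$. For $c_0$ small, $\lambda_\omega=m^{-1}\circ\gamma_\omega$ satisfies $|\lambda_\omega|\le N^{-\beta}$ and $|\lambda'_\omega|\le1$.

For $x\in[0,1]$, let $P^\omega_{h_\omega(x)}$ be $Q_{\lambda_\omega(x)}$ translated by $x$. It has mean $h_\omega(x)$, variance at most 1, and density proportional to
$$e^{-y^2/2+(x+\lambda_\omega(x))y}\,\mathbf 1_{\{|y-x|\le1\}}.$$
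Both the support and the coefficient $x+\lambda_\omega(x)$ are non-decreasing in $x$, which gives (N2). Also $P_0^\omega=Q_0$ has density at most 1, so $\int|y|\,\mathrm dQ_0\ge1/4$. Thus $\mathcal P^\omega\in\mathfrak N_{1/4}$.

*Unknown noise.* Under $(u^\omega,\mathcal P^\omega)$, the variable $G_i-f_i$ has law $Q_{\lambda_\omega(f_i)}$. The log-partition function of $(Q_\lambda)$ has second derivative at most 1, so $Q_0$ and $Q_\lambda$ have affinity at least $e^{-\lambda^2/8}$. Changing one coordinate of $\omega$ affects at most $2n/N$ pixels. Neighboring laws therefore have affinity at least $\exp(-nN^{-2\beta-1}/4)\ge c$.

For $n$ large, the bumps $\zeta_k\circ f$ equal 1 on a fixed fraction of the pixels. So (F.1) gives a risk of at least $cN^{-2\beta}$ for some $\omega$.

*Known noise.* Fix $\omega$ and let $g=h_\omega^{-1}$, whose slope is at least $1/2$. Let $u\in\mathcal F$ be arbitrary. Choose $\check u\in\mathcal F$ such that $|G_i-g(\check u_i)|\le1$ for all $i$. The true image qualifies, and the choice can be made measurably since $\mathcal F$ is compact.

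Suppose that $\check u^t=w$, and let $i\in\Gamma_t(w)$, in the notation of Appendix E. If $w_i>u_i+2t$, then $\check u_i>u_i+t$, so $G_i$ avoids the lowest interval of length $t/2$ of its support. If $w_i<u_i-2t$, it avoids the highest one. The densities are bounded below on their supports, so
$$\mathbb P(\check u^t=w)\le\exp(-ct|\Gamma_t(w)|).$$
A union bound and (C.1) give $\mathbb E|\Gamma_t(\check u^t)|\le\min(n,C(H(t)+1)/t)$. By (E.3) and the entropy bound (E1),
$$\mathbb E\|\check u-u\|^2\le C\sum_{t\in T}t^2\min\Big(1,\frac{t^{-\nu-1}}n\Big)+C\frac{\log n}n.$$
Splitting the sum at $t=n^{-1/(1+\nu)}$ gives the stated bound. ∎

## Appendix H. Proof of Proposition 4.7

We may assume that $1/\eta$ is a multiple of 8 and that $\tilde u$ takes values in $[0,1]^\Omega$. Draw $z_1,\dots,z_N$ independently and uniformly in $[1/4,1/2]$. Let $P_\theta$ be the law of
$$\eta\lfloor\theta/\eta+V\rfloor+Z,$$
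where $V$ is uniform on $(0,1)$ and $Z$ is independent and uniform on $\{\pm z_k\}$. This model has the required moments and is stochastically increasing.

Almost surely, the numbers $\pm z_k$ are distinct modulo $\eta$. An estimator that knows them can subtract $Z$ from each pixel, so $R^*\le\eta^2$.

After averaging over the $z_k$, the $n$ copies of $Z$ are within total variation $n^2/N$ of independent uniform variables on $\pm[1/4,1/2]$. With such variables, the constant images $0$ and $1/8$ give laws that do not depend on $\eta$ and are not mutually singular. The average risk of any estimator at these two images is then at least some $2c_n>0$. For $N$ large, some realization of the $z_k$ therefore gives a risk of at least $c_n$. ∎

## Appendix I. Proof of Theorem 5.1

Here $\nu\ge2$. Take $t_0$ and $t_1$ from Appendix F. Let $L=C_0\log^2n$ with $C_0$ a large constant, and set $t=2L^{1/\nu}t_1$. We show that
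$$\mathbb E\|\bar u-u\|^2\le C\big(t^2+(\log n/n)^{2/3}+t_0^2\big). \tag{I.1}$$
This suffices, because $t^2\le4Lt_1^2$, and by (F.2) and (4.2) each of $t_1^2$, $t_0^2$ and $n^{-2/3}$ is at most $CR^*$.

We may assume $t\le1$. The maximality of $t_1$ then gives $n\bar I(t)\ge(2t_1)^{-\nu}=Lt^{-\nu}$. Choose a power of two $b$ with $Wt^{1/\alpha}/2<b\le Wt^{1/\alpha}$. Then $b^d\bar I(t)\ge2^{-d}L$, so $b\ge2$. On a block of side $b$, the image $u$ varies by at most $\sqrt d\,t$.

For a level $\theta$, let $S^*_\theta=\{i:u_i\ge\theta\}$ and
$$\mathcal L_\theta(S)=\sum_{i\in B\cap(S\triangle S^*_\theta)}|u_i-\theta|.$$

*A good set at each level.* Let $\theta\le1-t$, and apply (B.1) to $P=P_\theta$ and $Q=P_{\theta+t}$. As $\bar I(t)\ge L/n$, we have $\int\phi^2\,\mathrm d\mu\ge\bar I(t)/8$. So for some $\tau\in T$, one of the half-lines $U=\{\pm\psi\ge\tau\}$ satisfies $\tau^2\mu(U)\ge\bar I(t)/(16(J+1))$. Since $|Q(U)-P(U)|\ge\tau\mu(U)$,
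$$\big(\sqrt{Q(U)}-\sqrt{P(U)}\big)^2\ge\tau^2\mu(U)/2.$$

The two laws of $\mathbf 1_U$ thus have affinity at most $1-\bar I(t)/(64(J+1))$. Their likelihood ratio test, based on $b^d/2$ samples, has errors at most $1/n$ when $C_0$ is large. This test compares the number of samples in an upper half-line with a threshold. By the stochastic order, its error bounds remain valid when all intensities are at most $\theta$, or all are at least $\theta+t$.

Applying the test to the pixels of $A$ in every block gives a set $S_\theta^\circ\in\mathcal S$. A pixel with $|u_i-\theta|>(1+\sqrt d)t$ belongs to $S^\circ_\theta\triangle S^*_\theta$ with probability at most $1/n$. For $\theta>1-t$, the empty set has the same property. Therefore
$$\frac\varepsilon n\sum_\theta\mathbb E\mathcal L_\theta(S^\circ_\theta)\le C(t^2+\varepsilon^2). \tag{I.2}$$

*Selection.* Fix $\theta$ and condition on $(G_i)_{i\in A}$. Let $\Delta(S)$ be the criterion of Algorithm 2 at $S$ minus its value at $S^*_\theta$. Set $\lambda=\varepsilon/2$ and $N_\theta=|\{i:|u_i-\theta|<\varepsilon\}|$. The set $B\cap(S\triangle S^*_\theta)$ has at most $N_\theta+\mathcal L_\theta(S)/\varepsilon$ pixels. Hence (4.1) gives
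$$\mathbb Ee^{\pm\Delta(S)}\le\exp\big(\mp\lambda\mathcal L_\theta(S)+\tfrac\lambda2\mathcal L_\theta(S)+\lambda^2N_\theta\big).$$
By Jensen's inequality, these two bounds imply
$$\mathbb E\big[\Delta(\hat S_\theta)+\tfrac\lambda2\mathcal L_\theta(\hat S_\theta)\big]\le\log|\mathcal S|+\lambda^2N_\theta,\qquad\mathbb E\Delta(S_\theta^\circ)\ge-\tfrac{3\lambda}2\mathcal L_\theta(S^\circ_\theta)-\lambda^2N_\theta.$$
Since $\Delta(\hat S_\theta)\ge\Delta(S^\circ_\theta)$, removing the conditioning gives
$$\mathbb E\mathcal L_\theta(\hat S_\theta)\le3\,\mathbb E\mathcal L_\theta(S^\circ_\theta)+2\varepsilon N_\theta+C\varepsilon^{-1}\log n. \tag{I.3}$$

*Stacking.* Suppose that a pixel $i$ is misclassified at $q$ levels. Then $|\bar u_i-u_i|\le(q+1)\varepsilon$, while the distances from $u_i$ to these levels sum to at least $\varepsilon q(q-1)/4$. Consequently
$$\|\bar u-u\|_B^2\le C\varepsilon^2+\frac{C\varepsilon}n\sum_\theta\mathcal L_\theta(\hat S_\theta).$$
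By (I.2), (I.3) and $\sum_\theta N_\theta\le2n$, the mean of the right side is at most $C(t^2+\varepsilon^2+\log n/(n\varepsilon))$.

Each pixel of $A$ is paired with a neighbor in $B$ that has the same value of $\bar u$, and where $u$ differs by at most $W^{-\alpha}=t_0$. This proves (I.1). ∎
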